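# A SHORT PROOF OF THE CONVERGENCE RATE OF A DIFFERENTIABLE PENALTY METHOD FOR IMPLICIT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Li and Yang obtained the rate $\mathcal O(\rho^{p/\xi})$ for an unconstrained differentiable penalty method for implicit complementarity problems, assuming that a lifted map is a uniform $\xi$-$P$-function. We derive their estimate directly from Young's inequality, under a weaker hypothesis and with an explicit constant. The proof needs no a priori bound, no partition of the indices and no continuity. It gives the same rate for the original problem when its two functions satisfy the uniform $\xi$-$P$ condition jointly. A counterexample shows that it is not enough to impose the condition on each function separately. For locally Lipschitz functions satisfying the joint condition with $\xi=2$, the rate improves to $\mathcal O(\rho^p)$, which is sharp.

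**Key words.** implicit complementarity problems, differentiable penalty method, convergence rate, uniform $\xi$-$P$-function, Young's inequality

**AMS subject classifications.** 90C33, 65K15, 49M30

## 1. Introduction.

Given $H,F:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) [4] asks for a point $x\in\mathbb R^n$ with

$$H(x)\le 0,\quad F(x)\le 0,\quad \langle H(x),F(x)\rangle=0. \tag{1.1}$$

The choice $H(x)=x$ gives the nonlinear complementarity problem (NCP). The general theory is developed in [1], and minimization formulations of (1.1) are studied in [3, 7].

Power penalty methods were analyzed by Wang and Yang [8] for linear problems and by Huang and Wang [2] for the NCP. Tian, Hu and Yang [5] introduced a differentiable variant with box constraints, together with the notion of a uniform $\xi$-$P$-function. Tian, Li and Yang [6] then removed the constraints and treated the ICP through the equations

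$$\mathcal G(x,\rho):=\rho H(x)\circ F(x)+[H(x)]_+^{1+\frac1p}+[F(x)]_+^{1+\frac1p}=0, \tag{1.2}$$

with $\rho>0$ and $p\ge1$. Their main result is an $\mathcal O(\rho^{p/\xi})$ bound on the distance between solutions of (1.2) and (1.1). It is proved in [6, Theorem 2.7] for a lifted problem in the variables $(x,y)$, where $y=H(x)$, and is restated for (1.1) in [6, Theorem 2.8]. The proof first bounds the penalized solutions, then bounds their constraint violation, and finally divides the indices into nine sets according to signs. We know of no shorter earlier proof.

In this paper, we replace all three steps by one scalar inequality, Lemma 2.2. Its ingredients are classical. Expanding a product of differences by complementarity is the usual way to exploit a $P$-property (see [1]), and Young's inequality is a standard tool in penalty estimates. The observation made here is that the two terms left over from the expansion are absorbed exactly by the two penalty terms of (1.2), so nothing has to be bounded in advance. This proves [6, Theorem 2.7] in full, under a weaker hypothesis (Theorem 2.3).

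The restatement in [6, Theorem 2.8] needs a correction. It assumes that $H$ and $F$ are uniform $\xi$-$P$-functions. If this means that each has the property separately, then the statement is false (Example 3.1), so we cannot prove it in that form. We prove it when the pair has the property jointly (Theorem 2.4), a condition implied by the hypothesis of [6, Theorem 2.7]. We also prove it under the separate assumptions when $H$ or $F$ is separable, which covers the NCP (Proposition 3.2).

Section 2 contains the whole proof of the rate. Section 3, on which that proof does not depend, examines the assumptions and sharpens the rate for locally Lipschitz functions satisfying the joint condition with $\xi=2$.

**Notation.** We put $\mathcal I:=\{1,\dots,n\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The product $\circ$, the positive part $[\cdot]_+$ and powers of vectors are taken componentwise. Statement numbers in [6] refer to the authors' manuscript.

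## 2. Convergence Rate of the Penalty Method.

In this section $H$ and $F$ are arbitrary functions, and $\rho>0$ and $p\ge1$ are arbitrary. As in [6], the estimates concern a given solution of the complementarity problem.

**Definition 2.1.** *Let $\xi>1$ and $\alpha>0$.*

- *A function $S:\mathbb R^m\to\mathbb R^m$ is a uniform $\xi$-$P$-function on $D\subset\mathbb R^m$, with modulus $\alpha$, if*

$$\max_{1\le i\le m}(z_i-z_i')\big(S_i(z)-S_i(z')\big)\ge\alpha\|z-z'\|^\xi,\quad\forall\,z,z'\in D.$$

- *The functions $H$ and $F$ are joint uniform $\xi$-$P$-functions, with modulus $\alpha$, if*

$$\max_{i\in\mathcal I}\big(H_i(x)-H_i(x')\big)\big(F_i(x)-F_i(x')\big)\ge\alpha\|x-x'\|^\xi,\quad\forall\,x,x'\in\mathbb R^n.$$

When $D$ is not mentioned, it is the whole space. With that choice and $\xi\in(1,2]$, the first notion is the one used in [5, 6]. For $\xi=2$, joint conditions of the second kind are familiar from the study of generalized complementarity problems; see, e.g., [3, 7].

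The lifted problem of [6] is

$$y=H(x),\quad y\le0,\quad F(x)\le0,\quad\langle F(x),y\rangle=0, \tag{2.1}$$

and its penalized equations are

$$y=H(x),\quad \rho F(x)\circ y+[y]_+^{1+\frac1p}+[F(x)]_+^{1+\frac1p}=0. \tag{2.2}$$

Eliminating $y$ turns them into (1.1) and (1.2), respectively. The associated map on $\mathbb R^{2n}$ is

$$Z(x,y):=\begin{pmatrix}H(x)-y\\F(x)\end{pmatrix}.$$

For a solution $x^*$ of (1.1), we write

$$c:=\|H(x^*)+F(x^*)\|_\infty.$$

**Lemma 2.2.** *Let $x^*$ solve (1.1). For all $x\in\mathbb R^n$ and $i\in\mathcal I$,*

$$\big(H_i(x)-H_i(x^*)\big)\big(F_i(x)-F_i(x^*)\big)\le c^{p+1}\rho^p+\rho^{-1}\mathcal G_i(x,\rho).$$

*Proof.* We use Young's inequality in the form

$$st\le\rho^ps^{p+1}+\rho^{-1}[t]_+^{1+\frac1p},\quad s\ge0,\ t\in\mathbb R.$$

(The first term on the right bounds $st$ if $t\le(\rho s)^p$, and the second does so otherwise.) Put $a=H_i(x)$, $b=F_i(x)$, $u=-H_i(x^*)$ and $v=-F_i(x^*)$. By (1.1), $u,v\in[0,c]$ and $uv=0$. Hence

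$$
\begin{aligned}
(a+u)(b+v)&=ab+va+ub\\
&\le\rho^p\big(v^{p+1}+u^{p+1}\big)+\rho^{-1}\Big(\rho ab+[a]_+^{1+\frac1p}+[b]_+^{1+\frac1p}\Big)\\
&\le c^{p+1}\rho^p+\rho^{-1}\mathcal G_i(x,\rho).\qquad\square
\end{aligned}
$$

The next theorem contains [6, Theorem 2.7], where $Z$ is required to be a uniform $\xi$-$P$-function on all of $\mathbb R^{2n}$.

**Theorem 2.3.** *Let $Z$ be a uniform $\xi$-$P$-function with modulus $\alpha$ on the graph $\{(x,H(x)):x\in\mathbb R^n\}$. If $(x^*,y^*)$ solves (2.1) and $(x^\rho,y^\rho)$ solves (2.2), then*

$$\left\|\begin{pmatrix}x^\rho\\y^\rho\end{pmatrix}-\begin{pmatrix}x^*\\y^*\end{pmatrix}\right\|\le\Big(\frac{c^{p+1}}{\alpha}\Big)^{\frac1\xi}\rho^{\frac p\xi}.$$

*Proof.* Both points lie on the graph, where the first $n$ components of $Z$ vanish. Since $\mathcal G(x^\rho,\rho)=0$, Definition 2.1 and Lemma 2.2 give

$$\alpha\left\|\begin{pmatrix}x^\rho-x^*\\y^\rho-y^*\end{pmatrix}\right\|^\xi\le\max_{i\in\mathcal I}\Big[\big(H_i(x^\rho)-H_i(x^*)\big)\big(F_i(x^\rho)-F_i(x^*)\big)\Big]_+\le c^{p+1}\rho^p.\qquad\square$$

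For the original problem no lifting is needed, and inexact solutions of (1.2) are covered as well.

**Theorem 2.4.** *Let $H$ and $F$ be joint uniform $\xi$-$P$-functions with modulus $\alpha$, and let $x^*$ solve (1.1). Then*

$$\alpha\|x-x^*\|^\xi\le c^{p+1}\rho^p+\rho^{-1}\max_{i\in\mathcal I}\mathcal G_i(x,\rho),\quad\forall\,x\in\mathbb R^n.$$

*In particular, every solution $x^\rho$ of (1.2) satisfies*

$$\|x^\rho-x^*\|\le\Big(\frac{c^{p+1}}{\alpha}\Big)^{\frac1\xi}\rho^{\frac p\xi}. \tag{2.3}$$

*Proof.* Take the maximum over $i$ in Lemma 2.2 and apply Definition 2.1. $\square$

The box-constrained method of [6, Theorem 2.9] uses the system

$$y=H(x),\quad y\le0,\quad\rho F(x)\circ y+[F(x)]_+^{1+\frac1p}=0. \tag{2.4}$$

Its solutions have $[y]_+=0$ and therefore solve (2.2). Thus Theorems 2.3 and 2.4 apply to them too.

## 3. The Assumptions and the Sharp Rate.

### 3.1. Joint and Separate Assumptions.

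The restriction to the graph in Theorem 2.3 matters. For two points $(x,y)$ and $(x,y')$ with $y\ne y'$, all $2n$ products in Definition 2.1 vanish. So $Z$ is never a uniform $\xi$-$P$-function on the whole of $\mathbb R^{2n}$, and the hypothesis of [6, Theorem 2.7], taken literally, cannot be met. Our proof does not exploit this. On the graph, the condition reads

$$\max_{i\in\mathcal I}\big(H_i(x)-H_i(x')\big)\big(F_i(x)-F_i(x')\big)\ge\alpha\big(\|x-x'\|^2+\|H(x)-H(x')\|^2\big)^{\frac\xi2}.$$

This implies the joint condition and, up to the modulus, is equivalent to it when $H$ is globally Lipschitz. For instance, it holds with $\xi=2$ for every strongly monotone NCP.

The next example shows that [6, Theorems 2.8 and 2.9] fail under separate assumptions on $H$ and $F$, even when both functions are smooth and strongly monotone and (1.1) has exactly one solution.

**Example 3.1.** Let $\varphi(t)=\frac12e^{-1/t^2}$ for $t\ne0$, and $\varphi(0)=0$. This function is smooth and even, and $|\varphi'|\le(3/(2e))^{3/2}<\frac12$. On $\mathbb R^2$, define

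$$H(x)=\begin{pmatrix}x_1+x_2\\x_2-x_1\end{pmatrix},\qquad F(x)=\begin{pmatrix}\varphi(H_1(x))-H_2(x)\\H_1(x)-1\end{pmatrix}.$$

With $d=x-x'$, we have $\langle d,H(x)-H(x')\rangle=\|d\|^2$ and

$$\langle d,F(x)-F(x')\rangle\ge\|d\|^2-\tfrac12|d_1|\,|d_1+d_2|\ge\tfrac14\|d\|^2.$$

Hence each of $H$ and $F$ is a uniform $2$-$P$-function with modulus $\frac18$.

The point $x^*=0$ solves (1.1). Conversely, at any solution $H_1\le0$ gives $F_2<0$, and so $H_2=0$. Then $F_1=\varphi(H_1)\le0$ forces $H_1=0$. Thus $x^*$ is the only solution.

Fix $p\ge1$. For $t>0$, put

$$x(t)=-\tfrac t2(1,1)^T,\qquad\rho(t)=\varphi(t)^{\frac1p}/t.$$

Then $H(x(t))=(-t,0)^T$ and $F(x(t))=(\varphi(t),-t-1)^T$, so that

$$\mathcal G(x(t),\rho(t))=\big(-\rho(t)\,t\,\varphi(t)+\varphi(t)^{1+\frac1p},\ 0\big)^T=0.$$

The pair $(x(t),H(x(t)))$ also solves (2.4) with $\rho=\rho(t)$. As $t\to\infty$, we have $\rho(t)\to0$ while $\|x(t)-x^*\|\to\infty$.

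Assuming that the penalized solutions stay bounded would not repair the statement. As $t\to0^+$, both $x(t)\to x^*$ and $\rho(t)\to0$, but $\|x(t)-x^*\|/\rho(t)^\gamma\to\infty$ for every $\gamma>0$.

The separate assumptions do suffice in an important case. Call $S:\mathbb R^n\to\mathbb R^n$ *separable* if each $S_i$ depends only on $x_i$.

**Proposition 3.2.** *Let $\xi\in(1,2]$, and let $H$ and $F$ be uniform $\xi$-$P$-functions on $\mathbb R^n$ with moduli $\alpha_H$ and $\alpha_F$. Then $\xi=2$. If one of the two functions is separable, then they are joint uniform $2$-$P$-functions with modulus $\alpha=\alpha_H\alpha_F$, and so Theorem 2.4 applies.*

*Proof.* Let $e_i$ be the $i$th coordinate vector. Definition 2.1, applied to $x+te_i$ and $x$, gives

$$H_i(x+te_i)-H_i(x)\ge\alpha_Ht^{\xi-1},\quad t>0. \tag{3.1}$$

Summing over $N$ steps of length $1/N$ yields $H_1(e_1)-H_1(0)\ge\alpha_HN^{2-\xi}$ for every $N$. Hence $\xi=2$.

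By symmetry, suppose that $H$ is separable. Given $x\ne x'$, choose $i$ with

$$(x_i-x_i')\big(F_i(x)-F_i(x')\big)\ge\alpha_F\|x-x'\|^2>0.$$

Multiply this inequality by $(H_i(x)-H_i(x'))/(x_i-x_i')$, which is at least $\alpha_H$ by (3.1) and separability. The result is the joint condition. $\square$

### 3.2. The Sharp Rate.

For the power penalty method applied to bounded NCPs, Wang and Yang [9] obtained a higher rate under Lipschitz continuity and strong monotonicity. A similar gain holds for (1.2). It applies in particular to continuously differentiable functions that satisfy the joint condition with $\xi=2$.

**Theorem 3.3.** *Let $H$ and $F$ be locally Lipschitz joint uniform $2$-$P$-functions, and let $x^*$ solve (1.1). There is a constant $C$ such that, for every $\rho>0$ and every solution $x^\rho$ of (1.2),*

$$\|x^\rho-x^*\|\le C\rho^p.$$

*Proof.* Let $\alpha$ be the joint modulus and put $R=(c^{p+1}/\alpha)^{1/2}$. If $\rho\ge1$, then (2.3) gives $\|x^\rho-x^*\|\le R\rho^p$.

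Now let $\rho<1$ and $x^\rho\ne x^*$. By (2.3), $x^\rho$ lies in the closed ball of radius $R$ about $x^*$. Let $L$ be a Lipschitz constant for $H$ and $F$ on this ball. Use the notation of the proof of Lemma 2.2 with $x=x^\rho$, and choose $i$ such that

$$(a+u)(b+v)\ge\alpha\|x^\rho-x^*\|^2>0.$$

Since $uv=0$ and the roles of $H$ and $F$ are symmetric, we may assume $u=0$. The equation $\mathcal G_i(x^\rho,\rho)=0$ then gives

$$\rho a(b+v)+[a]_+^{1+\frac1p}\le\rho va.$$

The first term is positive, so $a>0$ and $a\le(\rho v)^p\le(\rho c)^p$. Therefore

$$\alpha\|x^\rho-x^*\|^2\le a(b+v)\le(\rho c)^pL\|x^\rho-x^*\|.$$

The claim follows with $C=\max\{R,\,Lc^p/\alpha\}$. $\square$

**Example 3.4.** Take $n=1$, $H(x)=x$ and $F(x)=x-1$. These functions satisfy the assumptions of Theorem 3.3, with $x^*=0$. On $(0,1)$, equation (1.2) is equivalent to $x=\rho^p(1-x)^p$, which has exactly one root $x^\rho$. Since $x^\rho\le\rho^p$, we get $x^\rho/\rho^p=(1-x^\rho)^p\to1$ as $\rho\to0^+$. Thus the exponent in Theorem 3.3 cannot be increased.
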